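\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Pim}{\boldsymbol{\Pi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rc}{\mathcal{R}_{\rm cen}}
\newcommand{\Rl}{\mathcal{R}_{\rm loc}}
\newcommand{\Rs}{\mathcal{R}_{\rm smi}}
\newcommand{\Pk}{P_{\rm peak}}

\begin{document}

\title{The Price of Local CSI and of the Signal-Minus-Interference Metric in Rayleigh Fading Small Cell Networks}
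\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the downlink of a small cell network with $M$ antennas per base station, single antenna users, independent Rayleigh fading and arbitrary path losses, under linear beamforming with interference treated as noise. Lakshminarayana, Assaad and Debbah decentralized power minimization in such networks by replacing the time average SINR with a signal-minus-interference metric. We ask how much this can lose against a central controller that sees every channel, and answer up to absolute constants. Let $L$ be the logarithm of the number of users in an interference neighborhood, and put $G_1=1+L/M$ and $G_2=1+L/\log(M+L)$. With time sharing, the metric certifies a fraction $\Omega(1/(G_1G_2))$ of every centrally feasible vector of time average SINRs, using at most $1/G_2$ of the average power. This fraction is tight in the worst case for all $M$ and $L$. Local channel state information (CSI) gives the same guarantee for every nondecreasing concave utility of the SINR that vanishes at zero, including the ergodic rate. The number of cells and the SNR enter only through $L$. No local CSI scheme can guarantee more than a fraction $O(1/G_2)$ of the time average SINRs or of the rates. Hence, for $M\ge L$, the worst-case price of local CSI is $\Theta(1+L/\log M)$. Our local policy is built from a given central policy; we do not claim an efficient algorithm for finding the latter.
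\end{abstract}

\section{Introduction}

Transmit power is a large part of the energy budget of a cellular network. In a dense deployment, the power that a user needs depends mostly on what the surrounding cells are doing. Coordinated beamforming and scheduling can reduce it, but full coordination requires all channels to be collected within one coherence time. The backhaul of a small cell network (SCN) rarely allows this.

Lakshminarayana, Assaad and Debbah \cite{LAD} showed that time average quality of service (QoS) constraints offer a way out. They constrain the average of the useful signal minus a multiple of the interference plus noise. Power minimization then separates across the small cell base stations (SCBSs), each of which needs only its local channel state information (CSI). They point out that the time average signal to interference plus noise ratio (SINR) is the more relevant metric. For that metric they leave open the gap to the optimum, the decentralized design and the treatment of limited feedback. Their support for the substitution is a simulation with two cells.

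The difficulty is that a central controller has options that no local scheme has. It can serve a user terminal (UT) exactly when the beams of several other cells happen to miss it, and it can arrange such coincidences across the whole network. In this work we determine the worst-case value of these options under Rayleigh fading.

\subsection*{Related Work}
For instantaneous SINR targets and a fixed set of served UTs, minimum power multi-cell beamforming is solved by duality \cite{DY}. Local CSI and channel statistics approach this optimum when the numbers of antennas and UTs grow in proportion \cite{LADrmt,ATSD}. Opportunistic scheduling plays no role in these results. Scheduling a UT when its interference is low goes back to \cite{VTL}. Scaling laws for opportunistic scheduling are known for a fixed number of cells with many UTs \cite{GK}, and for statistically identical links \cite{EMK}. The accuracy of leakage based surrogates for given beamformers is studied in \cite{CLZC}.

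Neely \cite{Neely} characterized the time averages attainable with private observations and shared randomness, and gave an example in which central control does strictly better. We use his notion of a distributed policy. Guarantees for distributed scheduling over fading conflict graphs, with message passing, appear in \cite{JLRS}. Rayleigh fading without CSI is compared with the non-fading model in \cite{DHK}, and a compound channel model of local knowledge is studied in \cite{AAS}. None of these works compares local and central beamforming with scheduling uniformly over the path losses.

\subsection*{Summary and Contributions}
Let $M$ be the number of antennas per SCBS and $K$ the number of UTs per cell. Let $\Delta$ bound the number of neighbors of a cell, in the sense of Section~\ref{sec:model}. Put
\begin{equation}\label{eq:G}
L=\log\big(3(\Delta+1)K\big),\qquad G_1=1+\frac{L}{M},\qquad G_2=1+\frac{L}{\log(M+L)} .
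\end{equation}
For independent Rayleigh fading and arbitrary path losses, we prove the following.

\noindent{\bf Imitating a central controller.} Every central policy has a local counterpart that loses a factor $O(G_1)$ in SINR and a factor $O(G_2)$ in air time. This holds for all UTs and all concave utilities at once (Theorem~\ref{thm:main}). For the time average SINR, $\lceil M/2\rceil$ channel reports per SCBS and slot suffice.

\noindent{\bf The loss of the metric of \cite{LAD}.} With time sharing, its worst-case loss in time average SINR is $\Theta(G_1G_2)$. This is $\Theta(L^2/\log L)$ for one antenna and $\Theta(L/\log L)$ for about $L$ antennas. Without time sharing, the loss is unbounded.

\noindent{\bf The price of local CSI.} On some networks every local scheme loses a factor $\Omega(G_2)$, in time average SINR and in rate, whatever delayed information the SCBSs exchange (Theorem~\ref{thm:lower}). So for $M\ge L$ the metric of \cite{LAD} has the best possible worst-case order. Moreover, the worst-case price stays bounded if and only if $L=O(1+\log M)$. An array of size $(\Delta K)^{\epsilon}$ is thus enough for a constant loss, although it can null only a vanishing share of the UTs around it.

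Section~\ref{sec:model} gives the model. Section~\ref{sec:structure} describes the interference that a central controller can avoid. Section~\ref{sec:design} builds the local policy, and Section~\ref{sec:lower} gives the converse results. Section~\ref{sec:concl} concludes. The proofs are in Appendices A, B and C.

\emph{Notations:} Vectors and matrices are in boldface, and $\lambda_{\min}$ is the smallest eigenvalue. Logarithms are natural. We write $\E[X;\cB]$ for $\E[X\mathbf 1_{\cB}]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{System Model}\label{sec:model}

There are $N$ cells. SCBS $i$ has $M$ antennas and serves a set $\cU_i$ of $K$ single antenna UTs. Its channel to any UT $u$ is $\sigma_{i,u}\gv_{i,u}$. The path losses $\sigma_{i,u}\ge0$ are arbitrary and known to all. The vectors $\gv_{i,u}\sim\mathcal{CN}(\mathbf 0,\Id_M)$ are independent across pairs and time slots. For $u\in\cU_i$ we abbreviate these to $\sigma_u$ and $\gv_u$.

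In each slot, SCBS $i$ chooses beamforming vectors $\wv_u$, $u\in\cU_i$. Its covariance is $\Wm_i=\sum_{u\in\cU_i}\wv_u\wv_u^H$, and its power $P_i=\tr\Wm_i$ may not exceed $\Pk$. The signal, the intra-cell interference and the inter-cell interference at $u\in\cU_i$ are
\[
S_u=\sigma_u^2|\gv_u^H\wv_u|^2,\qquad
T_u=\sigma_u^2\gv_u^H\Wm_i\gv_u-S_u,\qquad
I_u=\sum_{j\ne i}\sigma_{j,u}^2\,\gv_{j,u}^H\Wm_j\gv_{j,u}.
\]
The SINR is $\gamma_u=S_u/(1+T_u+I_u)$. A \emph{utility} is a nondecreasing concave function $f$ on $[0,\infty)$ with $f(0)=0$. It satisfies $f(x/t)\ge f(x)/t$ for $t\ge1$. The main examples are $f(x)=x$ and $f(x)=\log(1+x)$.

A \emph{central policy} chooses all beams from all current channels and a random seed. In a \emph{local policy}, SCBS $i$ uses only its own channels $(\gv_{i,u})_u$, private coins and a common seed. Seeds are independent of the current channels. Anything learned in earlier slots, such as queue lengths or old CSI, can be counted as part of the seed. The time averages of a causal scheme are therefore limits of expectations under one-slot policies. Conversely, repeating a policy attains its expectations.

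Given utilities $f_u$, let $\Rc$ be the closure of the set of nonnegative pairs $(\boldsymbol\lambda,\mathbf p)$ for which some central policy has
\[
\E f_u(\gamma_u)\ge\lambda_u\quad\forall u,\qquad \E P_i\le p_i\quad\forall i .
\]
Define $\Rl$ in the same way with local policies. Both sets are convex.

Fix a graph of \emph{neighboring} cells, of maximum degree $\Delta$. Write $i\sim v$ if cell $i$ is a neighbor of the cell of UT $v$. We require that the remaining cells are jointly below the noise level:
\begin{equation}\label{eq:far}
\Pk\sum_{i:\ i\not\sim v,\ v\notin\cU_i}\sigma_{i,v}^2\le1\qquad\text{for every UT }v .
\end{equation}
The complete graph always qualifies, so one may take $\Delta=N-1$. Often $\Delta$ is much smaller. Suppose that the SCBSs lie in the plane at least a unit apart, the cells have bounded radius, and the power gains decay with exponent $\beta>2$. Joining cells within distance $O(1+\Pk^{1/(\beta-2)})$ then gives \eqref{eq:far}. In that case $L=O(\log(K(2+\Pk)))$ for every $N$, with constants depending on $\beta$ and the radius.

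\subsection{The Signal-Minus-Interference Metric}
We say that a policy \emph{certifies} the vector $\boldsymbol\nu\ge\mathbf 0$ if
\begin{equation}\label{eq:cert}
\E\big[S_u-\nu_u(1+T_u+I_u)\big]\ge0\qquad\forall u .
\end{equation}
This is the QoS constraint of \cite{LAD} with zero thresholds. Let $\Rs$ be the closed convex hull of the pairs $(\boldsymbol\nu,\mathbf p)$ for which some policy certifies $\boldsymbol\nu$ with $\E P_i\le p_i$ for all $i$. Taking the hull allows time sharing between different vectors $\boldsymbol\nu$.

\begin{lemma}\label{lem:basic}
(a) Any policy can be replaced by one in which each SCBS is silent or serves one UT at peak power. The means of $S_u,T_u,I_u,P_i$ are unchanged, no $\E\gamma_u$ decreases, and a local policy stays local.

(b) For $f_u(x)=x$, we have $\Rs\subseteq\Rl\subseteq\Rc$.
\end{lemma}

The proof is in Appendix A, Part I. Part (b) shows that certified values are attainable time average SINRs. Its proof decouples the cells, so it is not a statement about the sample paths of the queue driven algorithm in \cite{LAD}.

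Time sharing cannot be omitted. Take $M+1$ cells with $K=1$, $\Pk=1$ and all $\sigma_{i,u}^2=a$. Serving the cells in turn gives $\E\gamma_u=aM/(M+1)$. Suppose that a single policy, in the form (a), certifies $\epsilon a$ for every UT. Since $\E S_u\le aM$, we get $\E I_u\le M/\epsilon$. A transmitting SCBS leaks at least $a\lambda_{\min}(\sum_v\gv_{i,v}\gv_{i,v}^H)$ in total to the $M$ other UTs, and this eigenvalue is almost surely positive. So its probability of transmitting tends to zero as $a\to\infty$. Then $\E S_u=o(a)$, a contradiction for every fixed $\epsilon>0$.

\section{Interference Under Central Control}\label{sec:structure}

If SCBS $i$ ignores its channel to $v$, it causes mean interference $P_i\sigma_{i,v}^2$ there. Our first result limits how far any controller can go below these values. For $0<\delta<1$, let
\[
\kappa(\delta)=\big\lceil 70L/\log(1/\delta)\big\rceil .
\]

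\begin{proposition}\label{prop:structure}
There is an absolute constant $\delta_0\in(0,1)$ such that the following holds for $\delta\le\delta_0$. The channels determine a set of \emph{$\delta$-typical} SCBSs, which contains any given SCBS with probability at least $1-e^{-3L}$. For every choice of beams, there are sets $Z_i\subseteq\{v:i\sim v\}$ and $Y_v\subseteq\{i:i\sim v\}$ with
\[
|Z_i|\le2M+\kappa(\delta),\qquad |Y_v|\le\kappa(\delta),
\]
such that, for every UT $v$,
\begin{equation}\label{eq:structure}
\sum_{\substack{i\sim v,\ i\ \delta\text{-typical}\\ v\notin Z_i,\ i\notin Y_v}}P_i\sigma_{i,v}^2\ \le\ \frac2\delta\,I_v .
\end{equation}
\end{proposition}

The proof is in Appendix A, Parts II and III.

\noindent$\bullet$ {\bf Intuition:} An SCBS can steer away from about $M$ UTs, which form $Z_i$. A UT can be selected so that it escapes about $\kappa$ SCBSs, which form $Y_v$. Apart from these exceptions, the interference is at least $\delta/2$ times its path loss value. A weak link may well be in a deep fade without being an exception. The proof matches each such link to a stronger, unfaded link at the same UT. The result holds at each UT separately, which is what individual QoS constraints require.

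\section{Beamforming with Local CSI}\label{sec:design}

The SCBSs use the common seed to simulate the central policy on fictitious channels. From the simulation they keep only a \emph{plan}, which they then execute on the true channels.

\subsection{Algorithm Design}
Let $\Lambda=2M+8L$. A plan consists of a set $\cS$ of UTs with $\sigma_u>0$, numbers $\gamma_u>0$ and $\theta_u\ge1$ for $u\in\cS$, and sets $Z_i\subseteq\{v:i\sim v\}$ and $Y_v\subseteq\{i:i\sim v\}$. Here $\gamma_u$ is a target SINR and $\theta_u$ is a tolerated level of interference plus noise. Define the required gains and the power budgets by
\[
s_u=\gamma_u\theta_u/\sigma_u^2,\qquad b_i=\frac1\Lambda\sum_{u\in\cS\cap\cU_i}s_u .
\]
The plan has \emph{load} $D\ge1$ if, for all $i$ and all $v\in\cS$,
\begin{align}
&b_i\le\Pk,\qquad \sum_{u\in\cS\cap\cU_i}\min(1,\gamma_u)\le2M, \label{eq:P1}\\
&|Z_i|\le DM,\qquad |Y_v|\le D,\qquad
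\sum_{i\sim v,\ v\notin Z_i,\ i\notin Y_v}b_i\sigma_{i,v}^2\le D\theta_v . \label{eq:P2}
\end{align}
We execute the plan by partial zero forcing, a standard device (see \cite{JAW} for its use at receivers).

\begin{algorithm}[Execution of a plan of load $D$]\label{alg}\
\begin{itemize}
\item Using the seed, activate each cell with probability $1/(32D)$ and mark each UT of $\cS$ with probability $1/64$, all independently.
\item Let $\cN_i$ consist of the UTs of $Z_i$ that lie in active cells and the marked UTs $u\in\cU_i$ with $\gamma_u\ge1$.
\item An active SCBS $i$ serves each marked $u\in\cU_i$ with $|\cN_i\setminus\{u\}|<M/2$. The direction of $\wv_u$ is the projection of $\gv_u$ orthogonally to all $\gv_{i,v}$, $v\in\cN_i\setminus\{u\}$. Its power is
\[
\|\wv_u\|^2=\frac{s_u}{2\Lambda}+\frac{b_i\min(1,\gamma_u)}{4M}.
\]
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop:alg}
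Under Algorithm~\ref{alg}, SCBS $i$ uses power at most $b_i$, and at most $b_i/D$ on average. For a fixed seed, let $\nu_u=\E S_u/(1+\E T_u+\E I_u)$, with expectations over the channels. For that seed, the expected utility of $u$ is at least $f(\nu_u)/128$ for every utility $f$. For each $u\in\cS$,
\[
\PP_{\rm seed}\Big(\nu_u\ge\frac{M\gamma_u}{12\Lambda}\Big)\ge\frac{2^{-12}}{D}.
\]
\end{proposition}

The proof is in Appendix B, Part I.

\subsection{Performance Bounds}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Consider any network of Section~\ref{sec:model} and any central policy, with SINRs $\gamma_u$ and powers $P_i$. There is a local policy, with SINRs $\tilde\gamma_u$ and powers $\tilde P_i$, such that
\begin{equation}\label{eq:main}
\E f(\tilde\gamma_u)\ge\frac{c}{G_2}\,\E f\Big(\frac{\gamma_u}{G_1}\Big),\qquad
\E\tilde P_i\le\frac{\E P_i}{G_2}
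\end{equation}
for all UTs $u$, all SCBSs $i$ and all utilities $f$. Moreover,
\begin{equation}\label{eq:mainsmi}
\Big(\frac{c\,\E\boldsymbol\gamma}{G_1G_2},\ \frac{\E\mathbf P}{G_2}\Big)\in\Rs .
\end{equation}
If the central policy serves at most one UT per cell and slot, each SCBS uses at most $\lceil M/2\rceil$ channel vectors per slot, and the seed determines which.
\end{theorem}

The proof is in Appendix B, Parts II to V. Concavity and Lemma~\ref{lem:basic}(a) give the following consequence for power minimization.

\begin{corollary}\label{cor:region}
For any utilities, $(\boldsymbol\lambda,\mathbf p)\in\Rc$ implies $\big(c\boldsymbol\lambda/(G_1G_2),\,\mathbf p/G_2\big)\in\Rl$. For the time average SINR, this pair lies in $\Rs$, and it can be approached with $\lceil M/2\rceil$ channel reports per SCBS and slot.
\end{corollary}

For $M\ge L$ we have $G_1\le2$. The energy spent per unit of QoS is then within an absolute constant of the central value. No messages are exchanged while the policy runs.

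\section{Limits of Local CSI and of the Metric}\label{sec:lower}

Call $\boldsymbol\lambda$ \emph{feasible} for a region if the region contains $(\boldsymbol\lambda,\mathbf p)$ for some $\mathbf p$. The \emph{loss} of a region is the infimum of the numbers $G\ge1$ such that $\boldsymbol\lambda/G$ is feasible for it whenever $\boldsymbol\lambda$ is feasible for $\Rc$. Write $G_1(\ell)$ and $G_2(\ell)$ for the quantities in \eqref{eq:G} with $L$ replaced by $\ell$. Both increase with $\ell$.

\begin{theorem}\label{thm:lower}
Let $M\ge1$ and $\ell\ge2$.

(a) There is a network with $M$ antennas and $L\le\ell$ in which the loss of $\Rl$ is at least $cG_2(\ell)$, both for $f(x)=x$ and for $f(x)=\log(1+x)$.

(b) There is a network with $M$ antennas and $L\le\ell$ in which the loss of $\Rs$, for $f(x)=x$, is at least $cG_1(\ell)G_2(\ell)$.
\end{theorem}

The proof is in Appendix C. The network has about $G_2$ tiers, and each SCBS interferes with the cells below it. A central controller runs all tiers at once, because each cell can serve a UT that the beams from above happen to miss. A local scheme cannot identify that UT, and the upper tiers have too many victims to null.

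\begin{corollary}\label{cor:tight}
Over all networks of Section~\ref{sec:model} with $M$ antennas and $L\le\ell$, where $\ell\ge2$, the worst-case loss of $\Rs$ is
\[
\Theta\left(\Big(1+\frac{\ell}{M}\Big)\Big(1+\frac{\ell}{\log(M+\ell)}\Big)\right).
\]
If $M\ge\ell$, the worst-case loss of $\Rl$ is $\Theta(1+\ell/\log M)$, for the time average SINR and for the ergodic rate.
\end{corollary}

\section{Conclusion}\label{sec:concl}
We compared local and central beamforming under time average QoS constraints, for Rayleigh fading with arbitrary path losses. We found the worst-case loss of the time shared signal-minus-interference metric for every array size. Once $M\ge L$, no local scheme has a better worst-case order. For $M<L$, we have only placed the worst-case price of local CSI between the orders $G_2$ and $G_1G_2$. Our constants are far from optimized, so the bounds describe scaling and are not design margins. Finally, the construction starts from a central policy, and it leaves the cost of computing a good one unaddressed.

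\section*{Appendix A: The Metric and the Interference Structure}

\subsection*{Part I: Proof of Lemma~\ref{lem:basic}}
(a) Given its beams, SCBS $i$ tosses a private coin. With probability $\|\wv_u\|^2/\Pk$ it serves $u$ alone, at peak power, in the direction of $\wv_u$. With the remaining probability it is silent. This preserves the conditional means of $S_u,T_u,I_u,P_i$. A served UT now has no intra-cell interference, and its signal and inter-cell interference depend on different coins. By Jensen's inequality, its conditional mean SINR is at least the old value of $S_u/(1+I_u)$.

(b) Let a policy certify $\boldsymbol\nu$. Let each SCBS draw a private copy of the seed and of the channels of the other SCBSs. It runs the policy on these copies and on its own true channels. The joint law of its own channels and beams is unchanged, hence so are the means of $S_u,T_u,I_u,P_i$. The cells are now independent. After applying (a),
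\[
\E\gamma_u=\E S_u\cdot\E\frac1{1+I_u}\ge\frac{\E S_u}{1+\E I_u}\ge\nu_u .
\]
The claim follows because $\Rl$ is closed and convex. \qed

\subsection*{Part II: Simultaneous Fades}
Bounds of the following type are classical (see \cite{RV}). We include a proof of the form that we need.

\begin{lemma}\label{lem:small}
Let $\gv_1,\dots,\gv_k$ be independent $\mathcal{CN}(\mathbf 0,\Id_M)$ vectors with $k\ge2M$, and let $\Am=\sum_j\gv_j\gv_j^H$. For $0<\delta\le1$,
\[
\PP\big(\lambda_{\min}(\Am)\le\delta k\big)\le\zeta^k,\qquad\text{where }\zeta=(120\delta)^{1/4}.
\]
\end{lemma}

\begin{proof}
Call the event $\mathcal E$, and let $Q=\tr\Am/(2M)$. Let $\wv$ be an independent uniform unit vector. Then $\E\exp(-\wv^H\Am\wv/\delta)=(1+1/\delta)^{-k}\le\delta^k$.

Fix $\Am$ in $\mathcal E$. With probability $(\delta/4)^{M-1}$, the component of $\wv$ orthogonal to a bottom eigenvector has squared norm at most $\delta/4$. Given this event, the mean of $\wv^H\Am\wv/\delta$ is at most $k+Q$. Indeed, it is at most $k$ if $M=1$, and at most $k+\tr\Am/(4(M-1))$ otherwise. Jensen's inequality gives
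\[
\E[e^{-Q};\mathcal E]\le e^k(4/\delta)^{M-1}\delta^k\le(2e)^k\delta^{k/2}.
\]
Also $\E e^{Q}=(1-\frac1{2M})^{-Mk}\le2^k$. By the Cauchy--Schwarz inequality, $\PP(\mathcal E)^2\le(4e)^k\delta^{k/2}$. Finally, $16e^2<120$.
\end{proof}

Say that $v$ is \emph{faded} for SCBS $i$ and a covariance $\Wm\ne\mathbf 0$ if $\gv_{i,v}^H\Wm\gv_{i,v}\le\delta\tr\Wm$. For a set $\cT$ of UTs, let $F_i(\cT)$ be the largest number of its members that are faded for one common $\Wm$. If $k$ UTs are faded for $\Wm$, their matrix $\Am$ satisfies $\lambda_{\min}(\Am)\tr\Wm\le\tr(\Am\Wm)\le\delta k\tr\Wm$. Hence
\begin{equation}\label{eq:F}
\PP\big(F_i(\cT)\ge k\big)\le\binom{|\cT|}{k}\zeta^k\qquad(k\ge2M).
\end{equation}

\subsection*{Part III: Proof of Proposition~\ref{prop:structure}}
Choose $\delta_0$ so that $4\zeta\le\delta^{1/5}\le1/4$ for all $\delta\le\delta_0$, and write $\kappa=\kappa(\delta)$. Define the excess
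\[
X_i(\cT)=\big(2F_i(\cT)-|\cT|-2M\big)^+ .
\]
Let $t=|\cT|$ and let $x\ge1$ be an integer. The event $X_i(\cT)\ge x$ requires $t\ge2M+x$ and $F_i(\cT)\ge k$, where $k=\lceil(t+2M+x)/2\rceil$. Then $k\ge2M+x$ and $t\le2k$. By \eqref{eq:F}, the event has probability at most $(4\zeta)^k\le\delta^{x/5}$. Therefore
\begin{equation}\label{eq:mgf}
\E\,\delta^{-X_i(\cT)/10}\le1+\sum_{x\ge1}\delta^{x/10}\le2 .
\end{equation}

\emph{Typical SCBSs.} Consider the bipartite graph of \emph{links} $(i,v)$ with $i\sim v$ and $\sigma_{i,v}>0$. A \emph{pattern} is a connected set $V$ of nodes together with sets
\[
\cT_i=\{v\in V:\ (i,v)\text{ is a link},\ q_i\sigma_{i,v}^2\ge t_v\},\qquad i\in V,
\]
that arise from some positive numbers $q_i$ and $t_v$. The pattern is \emph{bad} if $\sum_{i\in V}X_i(\cT_i)>\kappa|V|$, where the sum is over the SCBSs in $V$. An SCBS is $\delta$-typical if it lies in no bad pattern.

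The graph has maximum degree at most $\Delta K$. So a node lies in at most $(e(\Delta+1)K)^n\le e^{Ln}$ connected sets of size $n$ \cite{BCKL}. Such a set contains at most $n\Delta$ links. Their membership in the sets $\cT_i$ is decided by affine inequalities in the $n$ variables $\log q_i,\log t_v$. This set system has VC dimension at most $n$ \cite{WD}. By Sauer's lemma, there are at most $(e(\Delta+1))^n\le e^{Ln}$ patterns on $V$.

For a fixed pattern, the excesses of different SCBSs are independent. By \eqref{eq:mgf} and Markov's inequality, it is bad with probability at most $2^n\delta^{\kappa n/10}\le e^{-6Ln}$. So an SCBS fails to be typical with probability at most $\sum_{n\ge1}e^{-4Ln}\le e^{-3L}$.

\emph{The matching.} Fix the channels and the beams. Keep only the links whose SCBS is typical and has $P_i>0$. The \emph{strength} of $(i,v)$ is $P_i\sigma_{i,v}^2$. Call the link faded if $v$ is faded for $\Wm_i$. We assign the faded links to distinct places of three kinds:
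\begin{itemize}
\item SCBS $i$ has $2M+\kappa$ places, open to its own links.
\item UT $v$ has $\kappa$ places, open to its own links.
\item Each unfaded link $(j,v)$ is one place, open to the links $(i,v)$ of no greater strength.
\end{itemize}
We verify Hall's condition for a set $\mathcal X$ of faded links. Different connected components of $\mathcal X$ have access to disjoint places, so assume that $\mathcal X$ is connected. Let $V$ be its set of nodes. Take $q_i=P_i$, and let $t_v$ be the least strength of a link of $\mathcal X$ at $v$. This defines a pattern, which is not bad.

Let $n_i\le F_i(\cT_i)$ be the number of faded links from $i$ to $\cT_i$. Then $|\mathcal X|\le\sum_in_i$. Every unfaded link from $i$ to $\cT_i$ is open to some member of $\mathcal X$. So the number of places open to $\mathcal X$ is at least
\[
\sum_{i\in V}\big(|\cT_i|-n_i+2M\big)+\kappa|V|
\ \ge\ \sum_{i\in V}\big(n_i-X_i(\cT_i)\big)+\kappa|V|\ \ge\ |\mathcal X| .
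\]
By Hall's theorem, the assignment exists.

Let $Z_i$ contain the UTs whose links are assigned to $i$. Let $Y_v$ contain the SCBSs whose links are assigned to $v$. The unfaded links at $v$ have total strength at most $I_v/\delta$. Every other link that contributes to \eqref{eq:structure} is matched to a distinct unfaded link at $v$ that is at least as strong. This proves \eqref{eq:structure}. \qed

\section*{Appendix B: Performance Bounds}

\subsection*{Part I: Proof of Proposition~\ref{prop:alg}}
By \eqref{eq:P1}, the powers of SCBS $i$ sum to at most $b_i/2+b_i/2$. It is active with probability less than $1/D$.

Fix the seed. If $u$ is not served, then $\nu_u=0$. If it is served, then $S_u$ is $\sigma_u^2\|\wv_u\|^2$ times a Gamma variable of integer shape $k>M/2$. The Chernoff bound gives $\PP(S_u\le\E S_u/16)\le(e/16)^k\le1/4$. Markov's inequality shows that $1+T_u+I_u$ exceeds four times its mean with probability at most $1/4$. So the SINR is at least $\nu_u/64$ with probability at least $1/2$. This proves the utility bound.

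Now let $u\in\cS\cap\cU_i$. Condition on the event that $i$ is active and $u$ is marked, which has probability $2^{-11}/D$. The mean of $|\cN_i\setminus\{u\}|$ is at most $M/32+2M/64=M/16$. So $u$ is served except with probability $1/8$. Some cell of $Y_u$ is active with probability at most $1/32$. The active cells contribute more than $\theta_u$ to the sum in \eqref{eq:P2} with probability at most $1/32$. With conditional probability at least $1/2$, none of these three failures occurs. Fix such a seed.

Every SCBS $j$ with $u\in Z_j$ nulls $u$. The beams of every other SCBS $j\neq i$ are independent of $\gv_{j,u}$. Hence \eqref{eq:far} gives $1+\E I_u\le2+\theta_u\le3\theta_u$. Also
\[
\E S_u\ge\frac{M\gamma_u\theta_u}{4\Lambda}+\frac{\sigma_u^2b_i\min(1,\gamma_u)}{8}.
\]
If $\gamma_u\ge1$, the other beams of cell $i$ null $u$, so $T_u=0$. If $\gamma_u<1$, they are independent of $\gv_u$, so $\E T_u\le\sigma_u^2b_i$. In both cases $\nu_u\ge M\gamma_u/(12\Lambda)$. \qed

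\subsection*{Part II: Regular Cells}
We begin the proof of Theorem~\ref{thm:main}. Let $C_1$ be a sufficiently large absolute constant. We say that there are \emph{many antennas} if $M\ge C_1L^8$, and then put $\delta_1=M^{-1/8}$ and $r=\lceil M^{1/8}\rceil$. In that case the choice of $C_1$ ensures
\[
\delta_1\le\delta_0,\qquad r\ge12L/\delta_0,\qquad\kappa(\delta_0)\le M^{1/8},\qquad\Lambda\le3M .
\]
Otherwise there are \emph{few antennas}, and we put $\delta_1=\delta_0/\sqrt L$.

Cell $i$ is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] SCBS $i$ is $\delta_0$-typical and $\delta_1$-typical.
\item[(R2)] $\|\gv_u\|^2\le\Lambda$ for all $u\in\cU_i$.
\item[(R3)] $|\gv_u^H\gv_v|^2\le5L\|\gv_u\|^2$ for all distinct $u,v\in\cU_i$.
\item[(R4)] If there are many antennas: for every set of $2M$ UTs $v$ with $i\sim v$, the matrix $\sum_v\gv_{i,v}\gv_{i,v}^H$ has at most $r$ eigenvalues below $\delta_0M/2$.
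\end{enumerate}
We use the standard bounds
\begin{equation}\label{eq:gamma}
\PP(\|\gv\|^2>y)\le2^Me^{-y/2},\qquad\PP(\|\gv\|^2>M/2)\ge1/2 .
\end{equation}
Condition (R1) fails with probability at most $2e^{-3L}$. Conditions (R2) and (R3) fail with probabilities at most $Ke^{-4L}$ and $K^2e^{-5L}$.

For (R4), fix $2M$ UTs. Let $z_1,\dots,z_M$ be the singular values of the matrix with columns $\gv_{i,v}$. Put $z=\sqrt{2\delta_0M}$ and $\Phi=\big(\sum_k((z-z_k)^+)^2\big)^{1/2}$. By Mirsky's inequality, $\Phi$ is $1$-Lipschitz in the Frobenius norm. By Lemma~\ref{lem:small}, it vanishes with probability at least $1/2$. Gaussian concentration \cite{Ledoux} gives $\PP(\Phi>x)\le e^{-x^2}$. If more than $r$ singular values are below $z/2$, then $\Phi^2>r\delta_0M/2\ge6LM$. There are at most $e^{2LM}$ sets, so (R4) fails with probability at most $e^{-4LM}$.

Let $\cB_i$ be the event that cell $i$ is not regular, and let $J=(\Delta+1)K$. We have shown that
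\begin{equation}\label{eq:irr}
\PP(\cB_i)\le5e^{-3L}\le1/(2J).
\end{equation}

The seed contains an independent copy of all channels and a run of the central policy on that copy. In Parts II to IV, all channels, beams and SINRs refer to this run. Let $\cS_0$ be the set of UTs with $\gamma_u>0$ in regular cells, and put $\theta_u=1+I_u$. Then
\begin{equation}\label{eq:s}
s_u\le|\gv_u^H\wv_u|^2\le\Lambda\|\wv_u\|^2\qquad(u\in\cS_0).
\end{equation}
So $b_i\le P_i$ for every $\cS\subseteq\cS_0$. With $\Wm_i^+$ denoting the pseudoinverse, the Cauchy--Schwarz inequality gives the familiar bound
\[
\sum_{u\in\cU_i}\frac{\gamma_u}{1+\gamma_u}\le\sum_{u\in\cU_i}\wv_u^H\Wm_i^+\wv_u\le M .
\]
Hence every $\cS\subseteq\cS_0$ satisfies \eqref{eq:P1}.

In Parts III and IV we split $\cS_0$ into at most three classes. For each class we give a use of Algorithm~\ref{alg} with the following property, conditionally on the run:
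\begin{itemize}
\item[($*$)] Each UT of the class has $\nu_u\ge M\gamma_u/(12\Lambda)$ with probability at least $c/G_2$. SCBS $i$ uses average power at most $P_i/G_2$.
\end{itemize}
The load of a plan can always be increased. So by Proposition~\ref{prop:alg}, any plan of load $O(G_2)$ gives ($*$).

\subsection*{Part III: Few Antennas}
Take $\cS=\cS_0$, with the sets given by Proposition~\ref{prop:structure} for $\delta_1$. Since $b_i\le P_i$, the plan has load
\[
\max\big(2+\kappa(\delta_1),\,2/\delta_1\big)=O\big(L/\log(2L)\big).
\]
This is $O(G_2)$, because $\log(M+L)=O(\log(2L))$.

\subsection*{Part IV: Many Antennas}
Here $G_2=\Theta(1+L/\log M)$. Let $\Pim_i$ project onto $r$ leading eigenvectors of $\Wm_i$, and let $\tau_i=\tr((\Id-\Pim_i)\Wm_i)$. Put $u\in\cS_0\cap\cU_i$ into
\begin{itemize}
\item $\cS_1$ if $|\gv_u^H(\Id-\Pim_i)\wv_u|^2\ge s_u/4$;
\item $\cS_2$ if $u\notin\cS_1$ and $\|\Pim_i\gv_u\|^2\le\delta_1M$;
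\item $\cS_3$ otherwise.
\end{itemize}

\emph{The class $\cS_1$.} By (R2), $b_i\le4\tau_i$. For a regular cell $i$, let
\[
Z_i=\{v:\ i\sim v,\ \gv_{i,v}^H\Wm_i\gv_{i,v}<\delta_0\tau_i/4\}.
\]
Let all other $Z_i$ and all $Y_v$ be empty. By (R4), any $2M$ neighboring UTs satisfy $\sum_v\gv_{i,v}\gv_{i,v}^H\succeq(\delta_0M/2)(\Id-\Pim')$ for a projection $\Pim'$ of rank at most $r$. Since $\tr(\Pim'\Wm_i)\le\tr(\Pim_i\Wm_i)$, we obtain $\sum_v\gv_{i,v}^H\Wm_i\gv_{i,v}\ge\delta_0M\tau_i/2$. Hence $|Z_i|<2M$. The sum in \eqref{eq:P2} is at most $16I_v/\delta_0$. So the plan has load $O(1)$.

\emph{The class $\cS_2$.} By \eqref{eq:s} and the triangle inequality, a UT outside $\cS_1$ has $|\gv_u^H\Pim_i\wv_u|^2\ge s_u/4$. So $s_u\le4\delta_1M\|\wv_u\|^2$ on $\cS_2$, and $b_i\le4\delta_1P_i$. Use the sets of Proposition~\ref{prop:structure} for $\delta_1$. The sum in \eqref{eq:P2} is at most $8I_v$. So the plan has load $\max(8,2+\kappa(\delta_1))=O(G_2)$.

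\emph{The class $\cS_3$.} Let $k_0=\lceil4r/\delta_1\rceil\le9M^{1/4}$. By (R2), (R3) and Gershgorin's theorem, the Gram matrix of $k_0$ UTs of a regular cell has norm at most $\Lambda+k_0\sqrt{5L\Lambda}\le4M$. Their values $\|\Pim_i\gv_u\|^2$ therefore sum to at most $4rM\le k_0\delta_1M$. It follows that each cell has fewer than $k_0$ UTs in $\cS_3$.

Use the sets of Proposition~\ref{prop:structure} for $\delta_0$. For each $v\in\cS_3$ and each $i\in Y_v$, draw an arc from cell $i$ to the cell of $v$, keeping multiplicities. Every cell receives at most $k_0\kappa(\delta_0)\le\sqrt M$ arcs. Call a set of cells \emph{good} if each of its members sends at most $M$ arcs into the set. Subsets of good sets are good.

Let $R=\sqrt M/4$. Choose an integer $m=O(G_2)$ with $m\ge G_2$ and $R^{m-1}\ge4\Delta$. We claim that, for any positive weights $y_i$ on the cells, some good set carries a fraction at least $1/(2m)$ of the total weight.

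Give cell $i$ the rank $\lfloor\log_Ry_i\rfloor$. Keep the residue class of ranks modulo $m$ that has the largest weight, and call this weight $y$. Among the kept cells, delete two kinds.
\begin{itemize}
\item Delete each cell that has a kept neighbor of higher rank. It weighs at most $R^{-(m-1)}$ times that neighbor. The deleted weight is at most $\Delta R^{-(m-1)}y\le y/4$.
\item Delete each cell $i$ that sends more than $M$ arcs to cells of its own rank. Then $y_i\le(R/M)\sum y_j$, summed over these arcs $i\to j$. The deleted weight is at most $(R/M)\sqrt M\,y=y/4$.
\end{itemize}
No arc joins surviving cells of different ranks, so the survivors form a good set. This proves the claim.

By the minimax theorem, some random good set $A$ contains each cell with probability at least $1/(2m)$. By random deletion, we make this probability exactly $1/(2m)$. Draw $A$ from the seed, and let $\cS$ consist of the UTs of $\cS_3$ in the cells of $A$. For $i\in A$, add to $Z_i$ the at most $M$ UTs $v\in\cS$ with $i\in Y_v$. Then make every $Y_v$ empty. The resulting plan has load $\max(4,2/\delta_0)=O(1)$, and Proposition~\ref{prop:alg} gives ($*$).

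\subsection*{Part V: Irregular Cells and End of the Proof}
A central policy may deliver much of its service on the rare events $\cB_i$, so these need their own scheme. Color the neighbor graph properly with $\Delta+1$ colors. From the seed, choose uniformly one of the $J$ pairs formed by a color and an index $k\le K$. Each cell $i$ of that color serves only its $k$-th UT $u$, along the true channel of $u$. It remains to choose the power.

Let $X$ be the true value of $\|\gv_u\|^2$. Let $(X',p')$ have the law of $(\|\gv_u\|^2,\|\wv_u\|^2)$ under the central policy. Put $\eta=16G_1$. We claim that
\begin{equation}\label{eq:dom}
J\,\PP(X'/\eta>x,\ \cB_i)\le\PP(X>x)\qquad(x\ge0).
\end{equation}
For $x\le M/2$, this follows from \eqref{eq:gamma} and \eqref{eq:irr}. For $x>M/2$, a change of variable in the Gamma density gives
\[
\frac{\PP(X>\eta x)}{\PP(X>x)}\le\eta^Me^{-(\eta-1)M/2}\le e^{-\eta M/4}\le\frac1J .
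\]
By \eqref{eq:dom} and a quantile coupling, the SCBS can use $X$ and private coins to do the following. With total probability $J\,\PP(\cB_i)$, it produces a sample of $(X',p')$ conditioned on $\cB_i$, with $X\ge X'/\eta$, and transmits with power $p'$. Otherwise it is silent.

Each UT is selected with probability $1/J$. So SCBS $i$ uses average power $\E[P_i;\cB_i]$. Since $\gamma_u\le\sigma_u^2p'X'$, the received signal satisfies $\E f(S_u)\ge\E[f(\gamma_u/\eta);\cB_i]$. For a fixed seed, a selected UT has $T_u=0$. Its inter-cell interference is independent of $S_u$ and has mean at most $1$, by \eqref{eq:far}. Using $f(S_u/(1+I_u))\ge f(S_u)/(1+I_u)$ and Jensen's inequality, we see that this scheme gives $u$ a utility of at least
\begin{equation}\label{eq:part1}
\tfrac1{32}\,\E\big[f(\gamma_u/G_1);\cB_i\big].
\end{equation}
For $f(x)=x$, the same number bounds from below the average over the seed of the certified value $\nu_u$.

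The final policy picks one of four options uniformly. Three options are the schemes for the classes; a missing class means silence. The fourth runs the scheme above with probability $1/G_2$ and is silent otherwise. Each option uses average power at most $\E P_i/G_2$.

Since $\Lambda\le8MG_1$, property ($*$) and Proposition~\ref{prop:alg} show that the first three options give $u\in\cU_i$ a utility of at least $(c/G_2)\,\E[f(\gamma_u/G_1);\cB_i^{\rm c}]$. Together with \eqref{eq:part1}, this proves \eqref{eq:main}. For $f(x)=x$, the same bounds hold for the average of $\nu_u$. Each seed certifies its own vector $\boldsymbol\nu$, so averaging over the seed proves \eqref{eq:mainsmi}.

Finally, suppose that the central policy serves at most one UT per cell. Then each SCBS uses the channel of one served UT and of at most $\lceil M/2\rceil-1$ nulled UTs, all determined by the seed. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:lower}}

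\subsection*{Part I: The Network and a Central Policy}
Let $m=\lfloor c_0\ell/\log(M+\ell)\rfloor$, where $c_0$ is a small absolute constant. If $m<2$, then $G_1(\ell)$ and $G_2(\ell)$ are bounded, and a single link proves the theorem. So let $m\ge2$. Then $\ell$ is large and $m\ge cG_2(\ell)$. Put
\[
B=Mm^3,\qquad K=\lfloor e^{\ell/2}\rfloor,\qquad\epsilon=m^{-4}.
\]
Define $\delta$ by $\zeta=\epsilon/(2e)$, and let $a_1=2m^3/\delta=O(m^{19})$. For small $c_0$, both $B^m$ and $(2a_1m)^m$ are at most $e^{\ell/8}$.

The cells are the nodes of a complete $B$-ary tree with levels $0,\dots,m-1$. Let $\Pk=1$. The power gain $\sigma_{i,u}^2$ equals $a$ if $u\in\cU_i$, equals $a_1$ if $i$ is a proper ancestor of the cell of $u$, and is zero otherwise. We choose $a$ later. With $\Delta=N-1$, we have $L\le\log(3B^mK)\le\ell$.

Give a cell $j$ at level $s$, and each of its UTs, the weight $\alpha=B^{-s}$. Then $\sum_j\alpha_jy_j$ is the expected sum of the numbers $y_j$ along a uniform path from the root to a leaf. In particular, $\sum_j\alpha_j=m$.

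Let $\Lambda_*=\max(M/2,\ell/4)$. The central policy treats the cells from the root down. Each cell looks for a UT $u$ with $\|\gv_u\|^2\ge\Lambda_*$ and with $|\gv_{i,u}^H\wv|^2\le1/(a_1m)$ for the beam $\wv$ of every ancestor $i$. If it finds one, it serves that UT at full power along $\gv_u$. Otherwise it is silent.

The beams of the ancestors are independent of all channels to the UTs of the cell. Given these beams, the UTs therefore qualify independently, each with probability at least $e^{-\ell/4}(2a_1m)^{-m}\ge e^{-3\ell/8}$. So the cell serves a UT with probability at least $1/2$. That UT has $I_u\le1$ and $\gamma_u\ge a\Lambda_*/2$. Hence
\begin{equation}\label{eq:cen}
\sum_u\alpha_u\E\gamma_u\ge ma\Lambda_*/4 .
\end{equation}

\subsection*{Part II: An SCBS Can Protect Few of Its Descendants}
Consider any policy in the form of Lemma~\ref{lem:basic}(a). Let $x_i$ be the probability that SCBS $i$ transmits. Let $\varphi_{i,u}$ be the probability that it transmits and $u$ is faded for its beam. Put $\varphi_u=\sum_i\varphi_{i,u}$, summed over the proper ancestors of the cell of $u$. A transmitting ancestor for which $u$ is not faded causes interference at least $a_1\delta=2m^3$.

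We claim that, for deterministic numbers $\mu_u\ge0$,
\begin{equation}\label{eq:mass}
\sum_{u\in\cU_j}\mu_u\le Q\alpha_j\quad\forall j\qquad\Longrightarrow\qquad\sum_u\mu_u\varphi_u\le\frac{4Q}{m^2}.
\end{equation}
For $k\ge\max(2M,\epsilon|\cT|)$, the bound \eqref{eq:F} is at most $(e\zeta/\epsilon)^k=2^{-k}$. So $\E F_i(\cT)\le\epsilon|\cT|+3M$. Apply this to the sets $\cT=\{u\text{ below }i:\mu_u>y\}$, and integrate over $y$. Below $i$, the $\mu_u$ sum to at most $mQ\alpha_i$, and each is at most $Q\alpha_i/B$. Therefore
\[
\sum_{u\text{ below }i}\mu_u\varphi_{i,u}\le\Big(\epsilon m+\frac{3M}{B}\Big)Q\alpha_i=\frac{4Q\alpha_i}{m^3}.
\]
Summing over $i$ proves \eqref{eq:mass}.

\subsection*{Part III: Proof of (a)}
Take a local policy in the form of Lemma~\ref{lem:basic}(a), and fix its seed. The cells are then independent, so
\[
\E\gamma_u=\E S_u\cdot\E\frac1{1+I_u}\le\E S_u\Big(\prod_i(1-x_i)+\varphi_u+\frac1m\Big),
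\]
where the product is over the proper ancestors. Let $\Lambda'=2M+4\ell\le20\Lambda_*$. By \eqref{eq:gamma}, we have $\E(\max_{u\in\cU_j}\|\gv_u\|^2-\Lambda')^+\le1/m$. Hence
\[
\sum_{u\in\cU_j}\E S_u\le a\Lambda'(x_j+1/m).
\]
Put $\mu_u=\alpha_u\E S_u$ and $Q=2a\Lambda'$.

Along any path, $\sum_jx_j\prod_{i\text{ above }j}(1-x_i)\le1$. So the product terms contribute at most $Q$ to $\sum_u\alpha_u\E\gamma_u$. The terms $\varphi_u$ contribute at most $Q$, by \eqref{eq:mass}. The terms $1/m$ also contribute at most $Q$. Thus every local policy has
\[
\sum_u\alpha_u\E\gamma_u\le120\,a\Lambda_* .
\]
Comparison with \eqref{eq:cen} proves (a) for $f(x)=x$ and any $a>0$.

For the rate, take $a=1/\Lambda_*$. The central policy has weighted rate at least $(m/2)\log(3/2)$. Every local policy has weighted rate at most $120$, because $\log(1+x)\le x$. \qed

\subsection*{Part IV: Proof of (b)}
Let a policy in the form of Lemma~\ref{lem:basic}(a) certify $\boldsymbol\nu$. We show that, if $a$ is large enough in terms of $M$ and $\ell$,
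\begin{equation}\label{eq:smiup}
\sum_u\alpha_u\nu_u\le CaM .
\end{equation}
This bound passes to the closed convex hull. With \eqref{eq:cen}, it gives a loss of at least $cm\Lambda_*/M$, which proves (b).

Call $u$ \emph{protected} if $\E T_u\le Km$. Since $\E S_u\le aM$, the unprotected UTs of a cell have $\sum\nu_u\le aM/m$.

Suppose that cell $j$ has more than $M$ protected UTs, and fix $M+1$ of them. Let $\xi$ be the least value of $\lambda_{\min}(\sum_u\gv_u\gv_u^H)$ over their subsets of size $M$. Then $\xi>0$ almost surely, and its law depends only on $M$. Whenever SCBS $j$ transmits, at least $M$ of these UTs are not served, so their values $T_u$ sum to at least $a\xi$. Hence
\[
\E[\xi;\ j\text{ transmits}]\le(M+1)Km/a .
\]
For large $a$ this forces $x_j\le(Km)^{-2}$, uniformly over policies. By the Cauchy--Schwarz inequality, the UTs of such a cell have $\sum\nu_u\le2aMK\sqrt{x_j}\le2aM/m$.

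The UTs considered so far contribute at most $3aM$ to \eqref{eq:smiup}. Put $\mu_u=0$ for them, and $\mu_u=\alpha_u\E S_u$ for the rest. At most $M$ UTs remain in each cell. By \eqref{eq:gamma}, the largest of their values $\|\gv_u\|^2$ has second moment $O(M^2)$. The Cauchy--Schwarz inequality gives
\[
\sum_{u\in\cU_j}\mu_u\le Q\alpha_j\sqrt{x_j},\qquad\text{with }Q=CaM .
\]

For each proper ancestor $i$, we have $\E I_u\ge2m^3(x_i-\varphi_{i,u})$. If $x_i>m^{-2}$, then either $\varphi_u\ge1/(2m^2)$ or $\E I_u\ge m$. So the remaining UTs satisfy
\[
\alpha_u\nu_u\le\frac{\mu_u}{1+\E I_u}\le\mu_u\Big(\mathbf 1\{x_i\le m^{-2}\text{ for all proper ancestors }i\}+2m^2\varphi_u+\frac1m\Big).
\]
Along any path, at most one cell has both indicator one and $x_j>m^{-2}$. The values $\sqrt{x_j}$ of the cells with indicator one therefore sum to at most $2$, and the first terms contribute at most $2Q$. The second terms contribute at most $8Q$, by \eqref{eq:mass}. The third terms contribute at most $Q$. This proves \eqref{eq:smiup}. \qed

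\end{document}
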